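# Accelerating Every Election Optimally by Quantum Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum counting finds the winner of an $n$-voter election with $O(n/\mathrm{MoV})$ queries when the margin of victory $\mathrm{MoV}$ is known in advance. We determine how far this acceleration can go. For a fixed number of candidates, we show that every semilinear voting rule has an *instance-optimal* quantum algorithm. On every histogram of votes and for every error probability $\varepsilon\le1/3$, its expected number of queries is within a constant factor of that of any correct algorithm, even one designed for that histogram. Semilinear rules include rational positional scoring rules, Copeland, maximin, STV, ranked pairs, Schulze, Kemeny, Dodgson and Young. At constant error the optimal cost is $\Theta(1/H)$, where $H$ is the Hellinger distance to the nearest histogram with another winner. Anonymity alone is not enough: for general anonymous rules, the best possible factor is $\Theta(1+\log\log n/\log(1/\varepsilon))$. For the usual scoring, pairwise and runoff rules, no classical algorithm is instance-optimal. Under the impartial anonymous culture, these rules need $\Theta(\log n)$ quantum queries on average, against $\Omega(\sqrt n)$ classical queries.

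## 1 Introduction

A system that holds many elections meets both landslides and near-ties, and it does not know beforehand which is coming. Ideally, it should spend on each election only what that election requires.

The classical way to save work is polling. With $n$ voters and a fixed number of candidates, $O(n^2/\mathrm{MoV}^2)$ sampled votes reveal the winner (Bhattacharyya and Dey, 2021). Liu et al. (2023) replaced polling by quantum counting and lowered this to $O(n/\mathrm{MoV})$. Their algorithm must be given a bound on the margin, and they prove no quantum lower bound. They ask whether further acceleration is possible, for instance by settling easy elections from a preliminary sample. We study the strongest form of their question.

> **Can one quantum algorithm be the fastest on every election?**

Up to a constant factor, the answer is yes for the common voting rules. We obtain three groups of results.

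First, every semilinear rule has an instance-optimal quantum algorithm, with a factor that depends on neither $n$ nor the error probability (Theorem 1). Second, we identify the cost of each election. At constant error it is governed by a *Hellinger margin* $H$, and it can be as small as $\sqrt{n/\mathrm{MoV}}$ (Theorem 2). This yields an exponential advantage on average in a standard model of random elections (Theorem 4). Third, we show where instance optimality ends. It fails for classical algorithms (Theorem 3). It also fails for quantum algorithms under some anonymous rules, and we determine the worst possible loss (Theorem 5).

| | Best cost on a given histogram | Factor lost by the best single algorithm | Average cost, impartial anonymous culture |
|---|---|---|---|
| Quantum, common rules | $\Theta(1/H)$ | $\Theta(1)$ | $\Theta(\log n)$ |
| Quantum, worst anonymous rule | $\Theta(1/H)$ | $\Theta(\log\log n)$ | |
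| Classical, common rules | $\Theta(\min\{n,1/H^2\})$ | $\Omega(\log\log n)$ | $\Omega(\sqrt n)$ |

*Table 1: Expected numbers of queries at constant error. The common rules in this table are the contested generalized scoring rules of Section 2.*

The obstacle to instance optimality is that an algorithm which tries finer and finer precisions can err at each of them. Dividing the error budget among these attempts costs an unbounded factor. Our algorithm runs the same test at two precisions in superposition, and it proceeds only when interference shows that the two *disagree*. The total probability of a false alarm is then controlled by the variation of the test across precisions. We bound this variation using real algebraic geometry and a proximity argument from integer programming.

**Related works and discussions.** Instance optimality was introduced by Fagin et al. (2003). We use the order-oblivious form of Afshani et al. (2017); see also Grossman et al. (2020). Shah and Yu (2026) study competitive ratios of voting rules in a classical elicitation model. The iterated-logarithm cost of an unknown gap in classical testing goes back to Farrell (1964), and it persists in best-arm identification (Aronow et al., 2026). Part 2 of Theorem 3 adapts this phenomenon to elections.

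On the quantum side, Nayak and Wu (1999) determined the cost of separating two Hamming weights. Belovs (2019) showed that separating two distributions costs the inverse of their Hellinger distance. Theorem 2 is a version of these facts for finite electorates with many rival histograms. Huang et al. (2026) proved that permutation symmetry limits worst-case speedups to quadratic.

The closest works give quantum algorithms that run faster on easier inputs. Ambainis and de Wolf (2001) treat majority, Anderson et al. (2023) treat span programs, and Arunachalam et al. (2026) treat symmetric Boolean functions. These algorithms lose logarithmic factors. Our schedule of repeating cheap tests more often follows Anderson et al.

For two-candidate majority there is a shortcut. The lead can be made into an amplitude that vanishes at a tie (Deutsch and Jozsa, 1992), and the doubling method of Boyer et al. (1998) then applies. A general rule has many winning regions of different dimensions, whose shapes in the Hellinger metric change with the scale, and only their integer points count. Theorem 5 shows that some assumption on these regions is unavoidable.

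## 2 Preliminaries

**VOTING.**

There are $n$ voters and $m$ candidates. Each vote has one of $k$ types, where $k=m!$ for rankings. Both $m$ and $k$ are fixed. A profile $P$ lists the votes, and its histogram $h\in\mathbb N^k$ counts each type. An anonymous rule $r$ assigns a winner $r(h)$, with ties broken in a fixed way. We consider only those $n$ for which the winner is not constant. A *rival* of $h$ is a histogram of $n$ votes with a different winner. Logarithms are binary, and $\|\cdot\|$ is the Euclidean norm.

**Margins.** The margin of victory $\mathrm{MoV}(h)$ is the minimum of $\frac12\|h-g\|_1$ over rivals $g$. Put
$$x(h)=\big(\sqrt{h_1/n},\dots,\sqrt{h_k/n}\big),\qquad H(h,g)=\|x(h)-x(g)\|.$$
The *Hellinger margin* $H(h)$ is the minimum of $H(h,g)$ over rivals $g$. Probability vectors satisfy $\frac12\|p-q\|_1\le\|\sqrt p-\sqrt q\|\le\|p-q\|_1^{1/2}$, so
$$\sqrt{\frac{n}{2\,\mathrm{MoV}(h)}}\le\frac1{H(h)}\le\frac n{\mathrm{MoV}(h)}.\tag{1}$$

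**Semilinear rules.** A *cell* is a set $\{g\in\mathbb Z^k:Ag\le b,\ g\equiv c\pmod q\}$ with integer data, where the inequalities include $g\ge0$. A set is *semilinear* if it is a finite union of cells. Equivalently, it is definable from addition and order using quantifiers over the integers (Ginsburg and Spanier, 1966). In particular, semilinear sets are closed under Boolean operations. A rule is semilinear if each candidate wins on a semilinear set of histograms, where histograms of all sizes are included.

A *generalized scoring rule* (Xia and Conitzer, 2008) decides the winner from the signs of finitely many linear forms in $h$. We take their coefficients to be integers, so these rules are semilinear. They include rational positional scoring rules, Copeland, maximin, STV, ranked pairs, Schulze and Kemeny. Such a rule is *contested* if two candidates each win on an open set of vote shares, as in all these examples. Dodgson and Young are also semilinear, because their scores are optima of integer programs of fixed size.

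**Instance optimality.** Let $0<\varepsilon\le1/3$. An algorithm is *$\varepsilon$-correct* if it outputs the winner with probability at least $1-\varepsilon$ on every profile of $n$ votes. Its *cost* on $h$ is its expected number of queries on a uniformly random ordering of $h$.

Let $Q_\varepsilon(h)$ and $R_\varepsilon(h)$ be the infima of this cost over $\varepsilon$-correct quantum and classical algorithms. These algorithms may be designed for $h$, though not for a particular assignment of votes to voters. An algorithm is *instance-optimal* if it is $\varepsilon$-correct and its cost on every $h$ is within a constant factor of the corresponding infimum. Hidden constants may depend on $m$, $k$ and the rule, but never on $n$, $h$ or $\varepsilon$.

**QUANTUM COMPUTATION.**

A query applies $|i,y\rangle\mapsto|i,y\oplus P_i\rangle$, possibly under control. This is the quantum RAM access assumed by Liu et al. (2023). An algorithm may measure and halt between queries. We count only queries.

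A *$T$-query test* makes at most $T$ queries and then accepts or rejects, with a probability that depends only on the histogram. Shuffling the voters enforces this last condition. If a test accepts with probability at most $\varepsilon\le1/3$, then by Chernoff's bound
$$\Pr[\text{at least half of }t\text{ runs accept}]\le(4\varepsilon(1-\varepsilon))^{t/2}\le\varepsilon^{t/20}.\tag{2}$$
The following three tools are proved in Appendix A.

**Lemma 1 (Nearby histograms).** *The acceptance probability $\alpha$ of a $T$-query test satisfies $|\alpha(h)-\alpha(g)|\le4\sqrt{kT\,H(h,g)}$.*

**Lemma 2 (Counting with scale-free noise).** *There is a probability density $\kappa$ on $\mathbb R$, with finite second moment, for which the following holds. For every $\rho\in(0,1]$, at most $k/\rho$ queries suffice to sample a vector $\hat x$ with the law of*
$$\hat x_s=|\sin(\theta_s+\rho u_s)|,\qquad\theta_s=\arcsin x_s(h),$$
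*where $u_1,\dots,u_k$ are independent with density $\kappa$. In particular, $\|\hat x-x(h)\|\le\rho\|u\|$.*

**Lemma 3 (Subtracting tests).** *Given tests with $T$ and $T'$ queries and acceptance probabilities $\alpha$ and $\alpha'$, there is a $2(T+T')$-query test with acceptance probability $(\alpha-\alpha')^2$.*

## 3 Instance-Optimal Quantum Voting Algorithm

**Formal definition.** Algorithm 1 uses an integer $w=O(1+\log\log(1/\varepsilon))$ and a constant $N$, both fixed in Section 4. Its subroutines are described below.

> **Algorithm 1: Instance-Optimal Quantum Voting**
>
> **Inputs:** query access to $n$ votes, a semilinear rule $r$, and an error bound $\varepsilon$.
>
> For $J=0,1,2,\dots$, for each candidate $a$, and for $j=0,\dots,J$:
> 1. Run $\mathrm{Detect}(a,j)$ eight times. If no run accepts, go to the next pair $(a,j)$.
> 2. Run $\mathrm{Verify}(a,j)$ exactly $N(J-j+1)$ times.
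> 3. If at least half of these runs accept, **output** $a$ and halt.

**Test the distance.** Let $\rho_j=2^{-j}$. Fix $M\ge2$ with $\Pr[\|u\|>M-1]\le1/20$. Let $\chi(t)$ be $0$ for $t\le M$, be $1$ for $t\ge M+1$, and be linear in between. For $y\in\mathbb R^k$, let $|y|$ be its coordinatewise absolute value and put
$$d_a(y)=\min\{\|\,|y|-x(g)\|:g\text{ has }n\text{ votes and }r(g)\ne a\}.$$
This function is $1$-Lipschitz. At $y=x(h)$ it equals $H(h)$ if $a$ wins, and it equals $0$ otherwise.

The test $\mathrm{Far}(a,j)$ samples $\hat x$ with $\rho=\rho_j$ and accepts with probability $\chi(d_a(\hat x)/\rho_j)$. Write $\phi_{a,j}(h)$ for its acceptance probability. For $j<0$ it always rejects. By the choice of $M$,
$$\phi_{a,j}(h)\le\tfrac14\ \text{ if }d_a(x(h))\le\rho_j,\qquad\phi_{a,j}(h)\ge\tfrac34\ \text{ if }d_a(x(h))\ge2M\rho_j.\tag{3}$$

**Detect a change.** The test $\mathrm{Detect}(a,j)$ applies Lemma 3 to $\mathrm{Far}(a,j)$ and $\mathrm{Far}(a,j-w)$. It uses $O(2^j)$ queries and accepts with probability $(\phi_{a,j}-\phi_{a,j-w})^2$.

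**Verify the winner.** A *verifier* for $g$ is a test that accepts $g$ with probability at least $0.9$ and each rival of $g$ with probability at most $\varepsilon$. Let $T_\varepsilon(g)\le n$ be the least number of queries of a verifier, and fix an optimal verifier for each $g$.

The test $\mathrm{Verify}(a,j)$ samples $\hat x$ with $\rho=\gamma\rho_j$, for a small constant $\gamma$. Among the histograms $g$ with $r(g)=a$ and $T_\varepsilon(g)\le2^j$, it picks one with $x(g)$ nearest to $\hat x$ and runs its verifier. If there is no such $g$, it rejects. It uses $O(2^j)$ queries.

## 4 Theoretical Analysis of Instance-Optimal Voting

We first state the two main theorems. Theorem 1 is derived from Theorem 2 and Lemmas 4 and 5. Lemma 5 is the only step that uses semilinearity, and it rests on Propositions 1 and 2.

**Theorem 1 (Instance optimality).** *For every semilinear rule there is a constant $C$ such that, for all $n$ and all $\varepsilon\in(0,1/3]$, Algorithm 1 has the following properties.*

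1. *It is $\varepsilon$-correct.*
2. *On every profile, with histogram $h$, its expected number of queries is at most $C\cdot Q_\varepsilon(h)$.*

**Theorem 2 (The cost of one election).** *For every anonymous rule and every histogram $h$,*
$$\Omega\big(1/H(h)\big)\le Q_\varepsilon(h)\le O\big(\log(1/\varepsilon)/H(h)\big).$$

By (1), Algorithm 1 therefore attains the bound $O(n\log(1/\varepsilon)/\mathrm{MoV})$ of Liu et al. (2023) without knowing the margin.

*Proof of Theorem 2.* We use two constructions that also work classically.

*Truncation.* Take an $\varepsilon$-correct algorithm with cost $t$ on $h$. Shuffle the voters, run it for at most $12t$ queries, and accept if it has output $r(h)$. By Markov's inequality, this test accepts $h$ with probability at least $7/12$. It accepts each rival with probability at most $\varepsilon\le1/3$. Lemma 1 for the nearest rival gives $t=\Omega(1/H(h))$.

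*Tailoring.* Suppose a $T$-query test accepts $h$ with probability at least $3/4$ and each rival with probability at most $1/4$. In round $t=1,2,\dots$, take a majority of $O(t+\log(1/\varepsilon))$ runs, so that both errors are at most $\varepsilon2^{-t}$. Output $r(h)$ at the first acceptance. Once $n$ queries have been spent, read all the votes and output the winner. This algorithm is $\varepsilon$-correct and has cost $O(T\log(1/\varepsilon))$ on $h$.

By (3), we can use $\mathrm{Far}(r(h),j)$ for the least $j$ with $2M\rho_j\le H(h)$. This has $T=O(1/H(h))$. ∎

**Lemma 4 (Verification).** *For every anonymous rule and a sufficiently small constant $\gamma$, the following hold.*

1. *$T_\varepsilon(h)=O(Q_\varepsilon(h))$ and $T_\varepsilon(h)=O(\log(1/\varepsilon)/H(h))$.*
2. *If $r(h)\ne a$, then $\mathrm{Verify}(a,j)$ accepts $h$ with probability at most $\varepsilon$.*
3. *If $r(h)=a$ and $T_\varepsilon(h)\le2^j$, then it accepts $h$ with probability at least $3/4$.*

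*Proof.* For part 1, truncate an algorithm with cost at most $2Q_\varepsilon(h)$ and take a majority of a large constant number of runs. By Hoeffding's inequality and (2), the result is a verifier. The second bound then follows from Theorem 2.

In part 2, $h$ is a rival of every histogram $g$ that can be picked.

In part 3, $h$ itself is eligible. With probability at least $0.95$, the chosen $g$ therefore satisfies $H(h,g)\le2\|\hat x-x(h)\|\le2M\gamma\rho_j$. By Lemma 1, the verifier of $g$ then accepts $h$ with probability at least $0.9-4\sqrt{2kM\gamma}$. This is at least $0.85$ for small $\gamma$, and $0.95\cdot0.85>3/4$. ∎

**Lemma 5 (Bounded variation).** *For every semilinear rule there is a constant $V$ such that, for all $n$ and all $h$ with $r(h)\ne a$,*
$$\sum_{j\ge0}|\phi_{a,j}(h)-\phi_{a,j-1}(h)|\le V.$$

We postpone the proof of Lemma 5 and deduce the main theorem.

*Proof of Theorem 1.* By Lemma 4, there is a constant $C_1$ such that
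$$L(h):=\max\{T_\varepsilon(h),\,2M/H(h)\}\le C_1\log(1/\varepsilon)/H(h).$$
Set $w=\lceil\log(2C_1\log(1/\varepsilon))\rceil$, and let $N\ge20$.

**Correctness.** Fix a candidate $a\ne r(h)$. Lemma 5 gives
$$\sum_{j\ge0}(\phi_{a,j}-\phi_{a,j-w})^2\le\sum_{j\ge0}|\phi_{a,j}-\phi_{a,j-w}|\le wV.$$
By Lemma 4 and (2), the iteration $(J,a,j)$ outputs $a$ with probability at most
$$8(\phi_{a,j}-\phi_{a,j-w})^2\,\varepsilon^{N(J-j+1)/20}.$$
Summing over $J\ge j$, then over $j$ and $a$, bounds the total error by $16mwV\varepsilon^{N/20}$. Since $w=O(1/\varepsilon)$ and $\varepsilon\le1/3$, a sufficiently large constant $N$ makes this at most $\varepsilon$.

**Number of queries.** Stage $J$ uses
$$O\Big(N\sum_{j\le J}(J-j+1)2^j\Big)=O(2^J)$$
queries. Let $a=r(h)$ and $j^*=\lceil\log L(h)\rceil$. By the definitions of $L$ and $w$,
$$2M\rho_{j^*}\le H(h)\le\rho_{j^*-w}.$$
So (3) shows that $\mathrm{Detect}(a,j^*)$ accepts with probability at least $1/4$. All eight runs reject with probability at most $(3/4)^8<1/8$. By Lemma 4 and Hoeffding's inequality, the majority of the runs of $\mathrm{Verify}(a,j^*)$ fails with probability at most $e^{-N/8}<1/8$.

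Hence each stage $J\ge j^*$ that is reached halts with probability at least $3/4$. The expected number of queries is
$$O\Big(\sum_{J\le j^*}2^J+\sum_{J>j^*}2^J4^{-(J-j^*)}\Big)=O(L(h)).$$
Both terms in $L(h)$ are $O(Q_\varepsilon(h))$, by Lemma 4 and Theorem 2. Every subroutine behaves identically on all orderings of $h$, so the bound holds for each profile. ∎

It remains to prove Lemma 5. Write $\mathrm{Var}(f)=\sum_{j\ge1}|f_j-f_{j-1}|$. If two sequences are at $\ell_1$-distance $E$, their variations differ by at most $2E$.

**Proposition 1.** *Let $F$ be semilinear, and let $h\in F$ have $n$ votes. Let $d(y)$ be the distance from $|y|$ to the points $x(g)$, where $g\in F$ has $n$ votes. For every $v\in\mathbb R^k$, the sequence*
$$f_j=\chi\big(d(x(h)+\rho_jv)/\rho_j\big),\qquad j\ge0,$$
*satisfies $\mathrm{Var}(f)=O(1+\|v\|)$. The constant depends only on $F$ and $M$.*

*Proof of Lemma 5.* Let $F$ be the set of histograms at which $a$ does not win, so that $d=d_a$. Use the same noise vector $u$ to describe all scales, and put $v_s=u_s\cos\theta_s$. Taylor's theorem gives
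$$\big\|\hat x-|x(h)+\rho_jv|\big\|\le\rho_j^2\|u\|^2/2.$$
Since $\chi$ and $d$ are $1$-Lipschitz, $|\phi_{a,j}(h)-\mathbb Ef_j|\le\rho_j\mathbb E\|u\|^2/2$. These errors have a bounded sum. Proposition 1 gives $\mathbb E\,\mathrm{Var}(f)=O(1+\mathbb E\|u\|)=O(1)$. The remaining term, $j=0$, contributes at most $1$. ∎

The proof of Proposition 1 needs a rounding statement. Its proof is the proximity argument of Cook et al. (1986).

**Proposition 2.** *Every cell $\{g:Ag\le b,\ g\equiv c\pmod q\}$ has a constant $C_0$ with the following property. Let $h$ lie in the cell, and let $z\in\mathbb R^k$ satisfy $Az\le b$ and $\sum_sz_s=\sum_sh_s$. Then the cell contains a point $g$ with the same sum, with $\|g-z\|_\infty\le C_0$, and with $g_s=h_s$ whenever $z_s=h_s$.*

*Proof.* Consider the cone of vectors $y$ such that:

- $\sum_sy_s=0$, and $y_s=0$ whenever $z_s=h_s$;
- $(Ay)_i\ge0$ if $(A(z-h))_i\ge0$, and $(Ay)_i\le0$ otherwise.

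It contains $z-h$. Only finitely many cones arise in this way, and each is generated by finitely many vectors in $q\mathbb Z^k$. By Carathéodory's theorem, $z-h=\sum_l\lambda_ly^l$ with at most $k$ generators $y^l$ and with $\lambda_l\ge0$.

Put $g=h+\sum_l\lfloor\lambda_l\rfloor y^l$. Then $g\equiv h\pmod q$, and each $(Ag)_i$ lies between $(Ah)_i$ and $(Az)_i$. So $g$ lies in the cell. Finally, $\|g-z\|_\infty$ is at most $k$ times the largest absolute entry of a generator. ∎

*Proof of Proposition 1.* Write $x=x(h)$.

**Step 1. Reduction to one cell containing $h$.** The sequence $f$ is the minimum of the corresponding sequences for those cells of $F$ that contain a histogram with $n$ votes. The variation of a minimum is at most the sum of the variations. So we may treat each cell separately.

Suppose the cell does not contain $h$. Let $x(h')$ be its nearest point, at distance $\Delta>0$ from $x$, and let $f'$ be the sequence based at $h'$.

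- If $\rho_j\ge\Delta$, then $|f_j-f'_j|\le\Delta/\rho_j$. These errors sum to at most $2$.
- If $\rho_j\le\Delta/(M+1+\|v\|)$, then $f_j=1$.
- At most $1+\log(M+1+\|v\|)$ indices lie between these ranges.

Thus $\mathrm{Var}(f)\le\mathrm{Var}(f')+O(1+\|v\|)$. From now on, $F$ is a single cell and $h\in F$.

**Step 2. Replacing integer points by polytopes.** Put $\sigma_0=n^{-1/2}$, and put $\sigma_s=(n(h_s+1))^{-1/2}$ for $1\le s\le k$. Changing the integer $h_s$ changes $x_s$ by at least $\sigma_s/2$. At scale $\rho_j$ we therefore freeze the types in $S_j=\{s\ge1:\sigma_s>\rho_j\}$. For a set $S$ of types, define
$$Z_S=\Big\{z\in\mathbb R^k:Az\le b,\ \sum_sz_s=n,\ z_s=h_s\text{ for }s\in S\Big\}.$$
This polytope contains $h$. Let $d_S(y)$ be the distance from $|y|$ to $x(Z_S)$.

Call $j$ *exceptional* if $\rho_j<\sigma_s\le4\|v\|\rho_j$ for some $s\ge1$. There are $O(1+\|v\|)$ exceptional indices. For any other $j$, put $\rho=\rho_j$, $S=S_j$ and $y=x+\rho v$. We claim that
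$$0\le d(y)-d_S(y)\le O(1+\|v\|)\sum_{0\le s\le k:\ \sigma_s\le\rho}\sigma_s.\tag{4}$$

Both $x(F)$ and $x(Z_S)$ contain $x$, and $\|\,|y|-x\|\le\rho\|v\|$. So the points attaining $d(y)$ and $d_S(y)$ lie within $2\rho\|v\|$ of $x$.

For $s\in S$ we have $2\rho\|v\|<\sigma_s/2$, because $j$ is not exceptional. The integer histogram attaining $d(y)$ therefore agrees with $h$ on $S$. It lies in $Z_S$, which proves the left inequality.

Now let $z$ attain $d_S(y)$, and round it to $g$ by Proposition 2. The coordinates in $S$ are unchanged. For the others, $|g_s-z_s|\le C_0$ implies
$$|x_s(g)-x_s(z)|=O\big((n(z_s+1))^{-1/2}\big).$$
If $\rho\ge\sigma_0$, this is $O(\sigma_0)$. If $\rho<\sigma_0$, then $|\sqrt{z_s}-\sqrt{h_s}|\le2\rho\sqrt n\|v\|\le2\|v\|$. Hence $\sqrt{h_s+1}\le(1+2\|v\|)\sqrt{z_s+1}$, and the bound becomes $O((1+\|v\|)\sigma_s)$. Since $\sigma_s\le\rho$ for $s\notin S$, this proves (4).

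For each $s$, the sum of $\sigma_s/\rho_j$ over $\rho_j\ge\sigma_s$ is at most $2$. Consequently $f$ is within $\ell_1$-distance $O(1+\|v\|)$ of the sequence
$$\tilde f_j=\chi\big(d_{S_j}(x+\rho_jv)/\rho_j\big).$$

**Step 3. Counting crossings.** We use the following standard fact (van den Dries, 1998, Chapter 3). If a subset of $\mathbb R^{p}\times\mathbb R$ is definable by polynomial inequalities and real quantifiers, then there is a bound $N_0$ such that each of its fibers in $\mathbb R$ is a union of at most $N_0$ points and intervals.

Fix $S$. For $0<t<1$, the set
$$\{\rho>0:d_S(x+\rho v)>(M+t)\rho\}$$
is a fiber of one such set, with parameters $(h,n,v,t)$. So the sequence $\chi(d_S(x+\rho_jv)/\rho_j)$ crosses each level $t$ at most $2N_0$ times. Integrating over $t$ bounds its variation by $2N_0$. We may take one $N_0$ for the finitely many sets $S$.

The sets $S_j$ increase with $j$, so they change at most $k$ times. Hence $\mathrm{Var}(\tilde f)\le2N_0(k+1)+k$. ∎

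## 5 Comparing Quantum and Classical Voting

**Which elections are accelerated?** At constant error, Theorem 2 and the next theorem give $R_\varepsilon(h)=\Theta(\min\{n,Q_\varepsilon(h)^2\})$ for every histogram. The relevant parameter is $H$, which can differ greatly from $\mathrm{MoV}/n$.

For example, take the veto rule with candidates $a,b,c$. Suppose nobody ranks $a$ last, one voter ranks $b$ last, and all others rank $c$ last. Then $\mathrm{MoV}=1$, but $H=\Theta(n^{-1/2})$. To confirm the winner it suffices to find a veto of $b$, find a veto of $c$, and rule out a veto of $a$. Small-error search (Buhrman et al., 1999) does this with $O(\sqrt{n\log(1/\varepsilon)})$ expected queries. By Theorem 1, Algorithm 1 matches this bound. Thus repeating a constant-error algorithm $\log(1/\varepsilon)$ times is not optimal in general.

**Theorem 3 (Classical algorithms).**

1. *For every anonymous rule and every $h$,*
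$$\Omega\big(\min\{n,H(h)^{-2}\}\big)\le R_\varepsilon(h)\le O\big(\min\{n,H(h)^{-2}\log(1/\varepsilon)\}\big).$$
2. *For every contested generalized scoring rule and all large $n$, every $1/3$-correct classical algorithm has cost $\Omega(H(h)^{-2}\log\log n)$ on some $h$. In particular, none is instance-optimal.*

On the histogram in part 2, the classical cost exceeds the square of the cost of Algorithm 1 by an unbounded factor. Part 1 and the following lemma are proved in Appendix B.

**Lemma 6.** *A contested generalized scoring rule has an interior point $p^*$ of the simplex of vote shares, a neighborhood $U$ of $p^*$, candidates $a\ne b$, and an integer linear form $\ell$ with the following properties. The form vanishes at $p^*$ and is not constant on the simplex. If $n$ is large, $h/n\in U$ and $\ell(h)\ne0$, then $H(h)=\Theta(|\ell(h)|/n)$. The winner is $a$ if $\ell(h)>0$ and $b$ if $\ell(h)<0$.*

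*Proof of Theorem 3, part 2.* Choose $e\in\mathbb R^k$ with $\sum_se_s=0$ and $\ell(e)=1$. Under $\mathbb P_\eta$, let the votes be independent with law $p^*+\eta e$. We may assume that no voter is queried twice. Then $T$ answers have relative entropy $O(T(\eta-\eta')^2)$ between $\mathbb P_\eta$ and $\mathbb P_{\eta'}$, for small $\eta,\eta'$.

Suppose that the cost is at most $\lambda(n/\ell(h))^2$ whenever $h/n\in U$ and $\ell(h)>0$. We show that $\lambda=\Omega(\log\log n)$, and we may assume $1\le\lambda\le\log\log n$. Let $\tau$ be the number of queries.

**Step 1. Each scale has its own halting window.** Let $n^{-1/3}\le\eta\le n^{-1/6}$. Under $\mathbb P_{\pm\eta}$, with probability $1-o(1)$, we have $h/n\in U$ and $\pm\ell(h)/n\in[\eta/2,2\eta]$. So the output is $a$ with probability at least $2/3-o(1)$ under $\mathbb P_\eta$, and at most $1/3+o(1)$ under $\mathbb P_{-\eta}$.

By Pinsker's inequality, for a small constant $c$,
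$$\mathbb P_\eta(\text{output }a,\ \tau\le c/\eta^2)\le1/3+1/24+o(1).$$
By Markov's inequality, $\mathbb P_\eta(\tau>100\lambda/\eta^2)\le1/25+o(1)$. Hence the event $E_\eta=\{c/\eta^2<\tau\le100\lambda/\eta^2\}$ satisfies $\mathbb P_\eta(E_\eta)\ge1/5$.

**Step 2. Too many windows remain likely at a tie.** The event $E_\eta$ depends only on the first $100\lambda/\eta^2$ answers and the algorithm's coins. Data processing gives
$$\tfrac15\ln\frac1{\mathbb P_0(E_\eta)}-\ln2\le O(\lambda),$$
so $\mathbb P_0(E_\eta)\ge e^{-O(\lambda)}$. Let $\eta$ run through a geometric progression with ratio $\log n$. This gives $\Omega(\log n/\log\log n)$ disjoint events. Their probabilities sum to at most $1$, so $\lambda=\Omega(\log\log n)$. Lemma 6 converts this into the stated bound. ∎

## 6 Results on Random Elections

Theorem 1 makes Algorithm 1 optimal on average, up to a constant factor, under *every* distribution of profiles that is invariant under permuting the voters. We evaluate this optimum under the impartial anonymous culture, in which all histograms of $n$ votes are equally likely.

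**Theorem 4.** *Fix a contested generalized scoring rule and let $\varepsilon=1/3$. Under the impartial anonymous culture, Algorithm 1 makes $O(\log n)$ queries on average. Every $\varepsilon$-correct quantum algorithm makes $\Omega(\log n)$, and every $\varepsilon$-correct classical algorithm makes $\Omega(\sqrt n)$.*

*Proof.* There are $\Theta(n^{k-1})$ histograms. If $\mathrm{MoV}(h)\le t$, then one of the rule's forms that is not constant on the simplex has absolute value $O(t)$ at $h$. Choose two types on which this form has different coefficients. Once the other $k-2$ counts are fixed, only $O(t)$ histograms qualify. Thus $\Pr[\mathrm{MoV}\le t]=O(t/n)$, and $\mathbb E[n/\mathrm{MoV}]=O(\log n)$. The upper bound follows from (1) and Theorems 1 and 2.

For the lower bounds use Lemma 6, and choose two types on which $\ell$ differs. Fix the other counts in a small box around $np^*$, which can be done in $\Omega(n^{k-2})$ ways. For suitable constants $C,c$ and $C\le t\le cn$, each choice gives $\Omega(t)$ histograms with $h/n\in U$ and $t\le\ell(h)<2t$.

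These histograms have total probability $\Omega(t/n)$ and satisfy $H=\Theta(t/n)$. By Theorem 2, each dyadic value of $t$ contributes $\Omega(1)$ to the quantum average. By Theorem 3, the value $t=\sqrt n$ contributes $\Omega(\sqrt n)$ to the classical average. ∎

The gap is exponential because close elections dominate the classical average. Ambainis and de Wolf (2001) observed this effect for the OR function under specially chosen distributions.

For two-candidate majority with independent fair votes, they placed the average quantum cost between $\Omega(\sqrt n)$ and $O(\sqrt n\log^2n)$. Here $H=\Theta((|2h_1-n|+1)/n)$, so Theorems 1 and 2 give the exact order $\mathbb E[1/H]=\Theta(\sqrt n\log n)$.

## 7 Further Accelerating Quantum Voting

**Pre-sampling.** Liu et al. (2023) suggest taking a preliminary classical sample, or running the quantum algorithm on a sampled subset. Both produce query algorithms. For a semilinear rule, no $\varepsilon$-correct version of either can beat Algorithm 1 by more than a constant factor on any histogram.

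**Arbitrary anonymous rules.** Without semilinearity, the worst possible loss is as follows.

**Theorem 5.** *Let $\Lambda=1+\log\log n/\log(1/\varepsilon)$, for $n\ge4$.*

1. *Every anonymous rule has an $\varepsilon$-correct quantum algorithm with cost $O(\Lambda\,Q_\varepsilon(h))$ on every $h$.*
2. *There is an anonymous two-candidate rule for which, for all large $n$, every $\varepsilon$-correct quantum algorithm has cost $\Omega(\Lambda\,Q_\varepsilon(h))$ on some $h$.*

*Proof of part 1.* Omit line 1 of Algorithm 1 and restrict to $j\le\lceil\log n\rceil$. As in Theorem 1, the error is at most $2m(\log n+2)\varepsilon^{N/20}$. This is at most $\varepsilon$ for some $N=O(\Lambda)$. Taking $j^*=\lceil\log T_\varepsilon(h)\rceil$, the cost is $O(NT_\varepsilon(h))=O(\Lambda Q_\varepsilon(h))$. ∎

In part 2, one candidate wins on a Cantor-like set of vote counts. The proof is in Appendix B.3.

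**Nonlinear rules.** Suppose the winning regions are semialgebraic sets of real vote shares. This allows irrational scores and polynomial conditions. Define $d_a$ and a margin $H^\circ$ using real share vectors instead of histograms. Replace $\mathrm{Verify}$ by a majority of $O(\log(1/\varepsilon))$ runs of $\mathrm{Far}$, and read all votes once $n$ queries are spent.

Step 3 of Proposition 1 then bounds the variation directly. The proof of Theorem 1, with $L=2M/H^\circ$, gives an $\varepsilon$-correct algorithm with cost $O(\log(1/\varepsilon)/H^\circ)$. We do not claim instance optimality here, since a nearby real rival need not be close to an integral one.

## 8 Conclusions and Future Works

For semilinear rules with a fixed number of candidates, one quantum algorithm is optimal on every histogram and at every error level, up to a constant factor. For general anonymous rules, an iterated logarithm is the exact worst-case loss at constant error.

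Our bounds count queries, and their constants depend on the rule and on $m$. The optimal verifiers used by Algorithm 1 are not given explicitly. Replacing them by repeated runs of $\mathrm{Far}$ gives an explicit algorithm with cost $O(\log(1/\varepsilon)/H)$, which is still instance-optimal at constant error. Three questions remain: its gate complexity, the best dependence on $m$, and a closed formula for $Q_\varepsilon(h)$ when $\varepsilon$ is small.

## Appendix A: The Quantum Tools

### A.1 Proof of Lemma 1

We use the adversary method (Ambainis, 2002). Write $H=H(h,g)$. We may assume $T\ge1$ and $H\le1/(2k)$, since the claim is otherwise trivial. Let type $1$ be the most frequent type in $h$. Then $h_1\ge n/k$ and $g_1\ge n/(4k)$.

We transform $h$ into $g$ by routing all changes through type $1$. For $s\ne1$, put
$$\pi_{ss}=\min\{h_s,g_s\},\qquad\pi_{s1}=(h_s-g_s)_+,\qquad\pi_{1s}=(g_s-h_s)_+.$$
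Put $\pi_{11}=h_1-\sum_{s\ne1}\pi_{1s}$, and set all other entries to zero. The entry $\pi_{11}$ is nonnegative, because the subtracted sum is at most $\frac12\|h-g\|_1\le nH\le h_1$. The matrix $\pi$ has row sums $h$ and column sums $g$. Factoring differences of squares, and summing over nonzero entries, gives
$$\sum_{s\ne t}\frac{\pi_{st}}{\sqrt{h_sg_t}}\le4\sqrt k\sum_s|x_s(h)-x_s(g)|\le4kH.$$

Let $(P,P')$ be a uniformly random ordering of $n$ pairs, of which $\pi_{st}$ equal $(s,t)$. Purify the test, and let $\Phi=\mathbb E\,\mathrm{Re}\langle\psi_P|\psi_{P'}\rangle$ for its current states. Initially $\Phi=1$.

Let $\beta_i(P)$ be the norm of the part of $\psi_P$ that addresses voter $i$. One query changes $\Phi$ by at most
$$2\,\mathbb E\sum_{i:P_i\ne P'_i}\beta_i(P)\beta_i(P').$$
Given $P$ with $P_i=s$, the probability that $P'_i=t$ is $\pi_{st}/h_s$. The reverse conditional probability is $\pi_{st}/g_t$. By Cauchy–Schwarz, positions carrying the pair $(s,t)$ contribute at most $2\pi_{st}/\sqrt{h_sg_t}$.

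After $T$ queries, therefore, $1-\Phi\le8kTH$. It follows that
$$|\alpha(h)-\alpha(g)|\le\mathbb E\sqrt{1-|\langle\psi_P|\psi_{P'}\rangle|^2}\le\sqrt{2(1-\Phi)}\le4\sqrt{kTH}.\qquad∎$$

### A.2 Proof of Lemma 2

We combine quantum counting (Brassard et al., 1998) with the covariant phase measurement (see Bužek et al., 1999).

Let $\kappa(u)$ be proportional to $(\sin(u/4)/u)^4$. This density is even and has a finite second moment. Its characteristic function vanishes outside $(-1,1)$. Hence the density of $2\rho u$ modulo $2\pi$ is a nonnegative trigonometric polynomial of degree $D<1/(2\rho)$. By the Fejér–Riesz theorem, it can be written as
$$\frac1{2\pi}\Big|\sum_{t=0}^Dc_te^{it\omega}\Big|^2,\qquad\sum_t|c_t|^2=1.$$

Let $|\psi\rangle$ be the uniform superposition of voters. Let $G_s$ be the Grover operator for votes of type $s$, which costs two queries. The state $|\psi\rangle$ is a combination of orthogonal eigenvectors of $G_s$ with eigenvalues $e^{\pm2i\theta_s}$. It is itself an eigenvector if $\theta_s\in\{0,\pi/2\}$.

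Prepare $\sum_tc_t|t\rangle G_s^t|\psi\rangle$, using $2D$ queries. Measure the first register with the effects $|\xi\rangle\langle\xi|\,d\xi/(2\pi)$, where $|\xi\rangle=\sum_te^{it\xi}|t\rangle$. The outcome has the law of $\pm2\theta_s+2\rho u_s$ modulo $2\pi$. Output $\hat x_s=|\sin(\xi/2)|$. Because $\kappa$ is even, both signs give the required law. Repeat independently for each type.

Every use of $\hat x$ in this paper ends in one of finitely many decisions. So the measurement and its postprocessing can be implemented by a finite unitary without further queries. ∎

### A.3 Proof of Lemma 3

This is a linear combination of two unitaries (Childs and Wiebe, 2012). Purify the first test into a unitary $U$ with accepting projector $\Pi$, and put $W=U^\dagger(I-2\Pi)U$. Then $\langle0|W|0\rangle=1-2\alpha$. Define $W'$ in the same way on the same workspace.

Prepare a control qubit in $|+\rangle$, and apply $W$ or $W'$ according to its value. Accept if the control is found in $|-\rangle$ and the workspace in $|0\rangle$. The amplitude of this outcome is $\frac12\langle0|(W-W')|0\rangle=\alpha'-\alpha$. ∎

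## Appendix B: Missing Proofs

### B.1 Proof of Theorem 3, part 1

Write $H=H(h)$. The empirical distribution $\hat p$ of $T$ independent samples satisfies
$$\mathbb E\|\sqrt{\hat p}-x(h)\|^2\le\mathbb E\sum_{s:h_s>0}\frac{(\hat p_s-h_s/n)^2}{h_s/n}\le\frac kT,$$
and the same holds for every other histogram. With $T=O(H^{-2})$, accept if $\|\sqrt{\hat p}-x(h)\|<H/2$. By Markov's inequality, this test is suitable for the tailoring construction of Theorem 2. Together with the option of reading all votes, this proves the upper bound.

For the lower bound, truncate an algorithm as in Theorem 2. This gives a classical $T$-query test whose acceptance probabilities on $h$ and its nearest rival $g$ differ by at least $1/4$. Put $q=2^{-11}\min\{1,1/(nH^2)\}$, and retain each vote independently with probability $q$. The retained counts are independent binomial variables.

The chi-square divergence of $\mathrm{Bin}(t,q)$ from $\mathrm{Bin}(t+1,q)$ is $q/((1-q)(t+1))$. Their Hellinger distance is therefore at most $\sqrt{8q}\,(\sqrt{t+1}-\sqrt t)$. Apply the triangle inequality in each coordinate and subadditivity of the squared Hellinger distance across coordinates. The retained histograms under $h$ and $g$ then have Hellinger distance, and hence total variation distance, at most $\sqrt{8qn}\,H\le1/16$.

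If $qn\ge64$, Chebyshev's inequality shows that at least $qn/2$ votes are retained with probability at least $15/16$. This probability is the same for $h$ and $g$. A test with $T\le qn/2$ could then be simulated from the retained votes in random order. It would distinguish the two cases with advantage at least $15/64>1/16$, which is impossible. So $T>qn/2$. If $qn<64$, the bound $T\ge1$ suffices. ∎

### B.2 Proof of Lemma 6

Join interior share vectors with different winners by a generic segment, which crosses the rule's distinct hyperplanes one at a time. The winner changes across one of these crossings. Call the crossing point $p^*$ and the corresponding form $\ell$.

Choose a ball $U'$ around $p^*$ whose closure is interior to the simplex and meets no other hyperplane. Let $U$ be a sufficiently smaller concentric ball. Within $U'$, the Hellinger and Euclidean distances are comparable.

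Let $h/n\in U$ and $\ell(h)\ne0$. Moving $O(|\ell(h)|)$ votes between two types with different coefficients reverses the sign of $\ell$ while staying in $U'$. So $H(h)=O(|\ell(h)|/n)$. Conversely, a rival must lie outside $U'$ or have a different sign of $\ell$. Either requires changing $\Omega(|\ell(h)|)$ votes, and (1) gives the matching lower bound. ∎

### B.3 Proof of Theorem 5, part 2

**Step 1. The rule.** Identify a histogram with the number $t$ of votes for $a$. For large $n$, put
$$B=4\lceil\log n\rceil,\qquad J=\Big\lfloor\frac{\log n}{4\log B}\Big\rfloor,\qquad W_j=B^{J-j}\Big\lfloor\frac n{4B^J}\Big\rfloor\quad(0\le j\le J).$$
Candidate $b$ wins exactly on the set
$$F=\Big\{\lceil n/4\rceil+\sum_{i=1}^Jd_iW_i:\ d_i\in\{0,\dots,B/2-1\}\Big\}.$$

Fixing $d_1,\dots,d_j$ and setting the other digits to zero gives a point $t'\in F$. Call $[t',t'+W_j)$ a *block* of level $j$. The blocks of one level are disjoint and cover $F$. Each meets $F$ only in its left half.

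For $1\le j<J$, call $z=t'+3W_j/4$ the *hole* of the block. Its distance from $F$ lies between $W_j/4$ and $3W_j/4$. So $1/H(z)=\Theta(T_j)$, where $T_j=n/W_j\le5n^{1/4}$.

Suppose a $1/3$-correct algorithm has cost at most $\lambda T_j$ at every hole of level $j$, for every $1\le j<J$. We prove $\lambda=\Omega(\log\log n)$. Since $Q_\varepsilon(z)=O(T_j\log(1/\varepsilon))$ and every cost is at least $Q_\varepsilon$, this proves the theorem. We may assume $1\le\lambda\le\log\log n$.

**Step 2. Halting windows.** Let $q_j(t)$ be the probability, on a random ordering, of halting after more than $cT_j$ and at most $24\lambda T_j$ queries. Here $c$ is a small constant.

At a hole $z$ of level $j$, Lemma 1 bounds the probability of outputting $a$ within $cT_j$ queries by $1/3+1/24$. Markov's inequality bounds the probability of exceeding $24\lambda T_j$ queries by $1/24$. Hence $q_j(z)\ge1/4$.

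Since $T_{j+1}=BT_j$, the windows are disjoint for large $n$. Thus $\sum_jq_j(t)\le1$ for every $t$. Averaging over $F$, we find a level $j$ and a block of that level in which $q=q_j$ has mean at most $1/(J-1)$ over the points of $F$. At least $B/4$ of its $B/2$ sub-blocks therefore contain a point of $F$ with $q\le2/(J-1)$.

For any $s\le B/4$, take every $\lfloor B/(4s)\rfloor$-th of these points. Each lies in the left half of its sub-block. We obtain points $t_1<\dots<t_s$ with
$$q(t_i)\le\frac2{J-1},\qquad|t_i-t_l|\ge\frac{|i-l|\,W_j}{16s}.$$

**Step 3. Interpolation.** By the polynomial method and symmetrization (Beals et al., 2001), $q$ is a polynomial of degree $D\le48\lambda T_j$. It lies in $[0,1]$ at the integers $0,\dots,n$. We use two classical inequalities for polynomials (Borwein and Erdélyi, 1995).

Markov's inequality states that $\max|q'|\le(2D^2/n)\max|q|$ on $[0,n]$. Since $D^2\le n/2$ for large $n$, it gives $|q|\le2$ on that interval. Bernstein's inequality then gives
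$$|q(\zeta)|\le2\,\big|\omega+\sqrt{\omega^2-1}\big|^D,\qquad\omega=2\zeta/n-1,$$
for complex $\zeta$, with the branch of modulus at least one. Our block stays a distance $\Omega(n)$ from both endpoints, and $W_j=o(n)$. So within distance $4W_j$ of the block, this bound is $2e^{O(DW_j/n)}=2e^{O(\lambda)}$. Cauchy's estimate gives, throughout the block,
$$\frac{|q^{(s)}|}{s!}\le\frac{2e^{O(\lambda)}}{(4W_j)^s}.$$

Interpolate $q$ at $t_1,\dots,t_s$ and evaluate at the hole $z$ of the block. The absolute values of the Lagrange coefficients sum to at most
$$(16s)^{s-1}\sum_{i=1}^s\frac1{(i-1)!\,(s-i)!}=\frac{(32s)^{s-1}}{(s-1)!}\le(32e)^s.$$
The interpolation remainder is at most $2e^{O(\lambda)}4^{-s}$. Therefore
$$\frac14\le q(z)\le\frac{2(32e)^s}{J-1}+2e^{O(\lambda)}4^{-s}.$$
Choose $s=\Theta(\lambda)$ so that the last term is at most $1/8$. For large $n$ this satisfies $s\le B/4$. Then $(32e)^s\ge(J-1)/16$, so $\lambda=\Omega(\log J)=\Omega(\log\log n)$. ∎
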